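# Influence Maximization with Spontaneous User Adoption: A Proof by Gambler's Ruin

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Chen, Yu and Chen introduced three influence maximization problems for networks whose users may adopt spontaneously: the boosted (BIM), preemptive (PIM) and boosted preemptive (BPIM) problems. Their main result is a $(1-1/e-\varepsilon)$-approximation for BIM and BPIM and a $(1-\varepsilon)$-approximation for PIM, with expected running times that are near-linear up to an explicit ratio of spreads. We give one short, self-contained proof of all three guarantees, with the same success probability and running times. The algorithm samples until the greedy solution covers a fixed number of samples. A gambler who bets on a poor set and against the optimum plays a losing game, yet would be rich if that set were returned. This argument replaces both the estimation of the optimum and the concentration bounds. We also prove the guarantees for the original algorithms with their original constants, after a necessary correction to the one for PIM.

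## 1 Introduction

In influence maximization, one chooses $k$ nodes of a social network from which a random cascade reaches as many nodes as possible in expectation [6]. Sun et al. [11] let cascades also start at users who become active on their own. They pose the problems BIM, BPIM and PIM, and their Theorems 1–3 give an approximation ratio and a running time for each.

Those theorems are proved by sketches that defer to the analysis of the IMM algorithm [13], as repaired by Chen [3]. The full argument has five parts:

1. a sample size, depending on the unknown optimum, that makes separate upper and lower tail bounds hold;
2. a proof that a search phase finds a lower bound on the optimum;
3. a union bound over the rounds of that search;
4. a union bound over all possible final sample sizes;
5. a further tail bound, showing that the lower bound is not too small, for the running time.

None of these is needed. Call a set *poor* if it misses the target ratio. For each poor set, consider a gambler who gains when the set meets a sample and loses when an optimal set does. With suitable stakes the game is unfavorable, so the gambler is unlikely ever to become rich. But if the greedy algorithm picks this set, and the set covers many samples, then the gambler is rich. The number of samples drawn never enters the argument. We may therefore schedule the greedy calls by the clock, and the running time reduces to one expected waiting time.

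Our contributions are: (a) a single algorithm and a short proof giving all three guarantees of [11] (Theorem 1); (b) a proof of the same guarantees for the IMM-based algorithms of [11] (Theorem 2); and (c) as a by-product, a proof that IMM is correct without any repair, which was left open in [3]. Part (a) is the simplified proof and does not depend on (b). All proofs are given in full in Appendix B.

### 1.1 Related Work

Kempe et al. [6] formulated influence maximization and applied the greedy bound of Nemhauser et al. [8]. Borgs et al. [2] introduced reverse sampling, as well as the idea of limiting it by work done instead of by samples drawn. TIM [14] and IMM [13] first estimate the optimum and then fix a sample size. OPIM-C [12] compares confidence bounds computed from two independent collections of samples.

The closest algorithm to ours is BCT, by Nguyen et al. [9]. Building on the stopping rule of Dagum et al. [4], it stops when the greedy solution covers a prescribed number of samples. That test is theirs. Our contribution is its analysis. The earlier analyses known to us bound the errors of the returned set and of the optimum separately, whereas we compare the two sets in a single product.

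Seddighin [10] and Zhang [17] recently removed the factor $k$ from the running time of the classical problem, at the price of additional machinery. Section 4 of [10] also gives a short account of the algorithm of [2]. It obtains constant success probability, and its time bound does not decrease with the optimum. Neither paper treats the preemptive objectives.

Our probabilistic tools are Ville's inequality [15] and Wald's identity [16], both reproved below. Betting arguments are standard in sequential statistics. See Howard et al. [5] for time-uniform bounds, and Kuang and Xia [7] for a recent use in top-$K$ identification. Lemmas 1–3 are known facts from [11], [2, 14] and [8], respectively. We prove them for completeness.

## 2 Model and Problem Definition

### 2.1 Self-Activation Propagation Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. A *possible world* consists of the following independent choices.

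- Each node $u$ is *self-activated* with probability $q(u)$. Let $A$ be the set of self-activated nodes.
- Each edge $(u,v)$ is *live* with probability $p(u,v)$.
- Each node $u$ has a delay $\delta(u)\ge0$, and each edge has a nonnegative delay. The delays are drawn from given continuous distributions.

Let $T(u,v)$ be $\delta(u)$ plus the least total edge delay of a live path from $u$ to $v$. The empty path is allowed, and $T(u,v)=\infty$ if there is no live path. Almost surely, for each $v$, the finite values $T(u,v)$ are distinct.

### 2.2 Self-Activation Influence Maximization

**Definition 1** ([11]). Given $1\le k\le n$, each problem asks for a set $S$ of at most $k$ nodes maximizing $f(S)$. Here $f(S)$ is the expected number of nodes $v$ that satisfy the following condition.

- **BIM** ($f=\sigma^B$): some $u\in S\cup A$ has $T(u,v)<\infty$.
- **BPIM** ($f=\rho^B$): some $u\in S$ has $T(u,v)<\infty$ and $T(u,v)<T(u',v)$ for all $u'\in A\setminus S$.
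- **PIM** ($f=\rho$): the condition for BPIM holds with $u\in S\cap A$.

Write $\mathrm{OPT}$ for the maximum. We assume $\mathrm{OPT}>0$, since otherwise every set is optimal. Two parameters distinguish the problems:

| | BIM | BPIM | PIM |
|---|---|---|---|
| $\alpha$ | $1-1/e$ | $1-1/e$ | $1$ |
| $L$ | $1$ | $\log n$ | $\log n$ |

Throughout, $\ell>0$ and $0<\varepsilon<\alpha$. For $\varepsilon\ge\alpha$, every set achieves the ratio $\alpha-\varepsilon$.

Let $\sigma(u)$ be the expected number of nodes reachable from $u$ along live paths. Put $\tilde\sigma=\mathbb E[\sigma(\tilde v)]\ge1$, where $\tilde v$ is drawn with probability proportional to its in-degree. If $m=0$, put $\tilde\sigma=1$.

The graph is stored as lists of incoming edges, and each random draw takes unit time. Arrays indexed by nodes are initialized lazily [1, Exercise 2.12]. This matters only when the time bounds are below $n$.

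### 2.3 Properties of the Spread Functions

Draw a possible world and an independent uniform root $v$. Let $U$ be the list of nodes $u$ with $T(u,v)<\infty$, in increasing order of $T(u,v)$. Let $z$ be the first self-activated node in $U$, if there is one. A *sample* is the following set $R$.

| | BIM | BPIM | PIM |
|---|---|---|---|
| $z$ exists | $V$ | $U$ up to and including $z$ | $\{z\}$ |
| otherwise | $U$ | $U$ | $\emptyset$ |

The sample $V$ is stored as a flag. We say that $S$ *covers* $R$ if $S\cap R\neq\emptyset$, and write $\mu(S)$ for the probability of this event.

**Lemma 1.** *For every nonempty $S$, $f(S)=n\,\mu(S)$.*

Since $\mu$ is monotone, we can fix an optimal set $S^*$ of exactly $k$ nodes. Put $\mu^*=\mu(S^*)=\mathrm{OPT}/n$.

**Lemma 2.** *A sample can be generated in expected time $w=O\big(L(n+m)\tilde\sigma/n\big)$.*

## 3 Scalable Implementations

Let $R_1,R_2,\dots$ be independent samples, and let $C_t(S)$ be the number of $R_1,\dots,R_t$ that $S$ covers. The *greedy algorithm* starts from $\emptyset$. In each of $k$ steps it adds a new node that covers the most uncovered samples.

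**Lemma 3.** *On $R_1,\dots,R_t$, the greedy algorithm returns a $k$-set $S$ with $C_t(S)\ge\alpha\,C_t(S^*)$. Its running time is linear in $k+t$ plus the total stored size of the samples.*

### 3.1 One Algorithm for BIM, BPIM and PIM

> **Algorithm 1.** Set $\Lambda=\lceil 5(k+\ell)\ln n/\varepsilon^2\rceil$. For $B=\Lambda,2\Lambda,4\Lambda,\dots$:
>
> 1. Let the sampler run until it has used $B$ steps in total, then pause it, possibly in the middle of a sample.
> 2. Run the greedy algorithm on the finished samples $R_1,\dots,R_t$, obtaining $S$.
> 3. If $C_t(S)\ge\Lambda$, return $S$.

The analysis uses the fact that an unfavorable game rarely makes a gambler rich.

**Lemma 4** (Ville [15]). *Let $Z_1,Z_2,\dots$ be i.i.d. and nonnegative, with mean at most $1$. For every $K>0$,*
$$\Pr[\,Z_1\cdots Z_t\ge K\text{ for some }t\,]\le 1/K .$$

Call a $k$-set $S$ *poor* if $\mu(S)<(\alpha-\varepsilon)\mu^*$. The next lemma is the core of the paper.

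**Lemma 5.** *With probability at least $1-n^{-\ell}$, there is no poor set $S$ and no $t$ such that*
$$C_t(S)\ge\alpha\,C_t(S^*)\quad\text{and}\quad C_t(S)\ge\Lambda. \tag{1}$$

The first inequality in (1) is the greedy guarantee, and the second is the stopping test. Hence the algorithm is unlikely to return a poor set.

**Theorem 1** (the guarantees of [11, Theorems 1–3]). *For each of BIM, BPIM and PIM, with probability at least $1-n^{-\ell}$, Algorithm 1 returns a set $S$ with*
$$f(S)\ge(\alpha-\varepsilon)\,\mathrm{OPT}.$$
*Its expected running time is*
$$O\!\left(\frac{(k+\ell)(n+m)\,L\log n}{\varepsilon^2}\cdot\frac{\tilde\sigma}{\mathrm{OPT}}\right). \tag{2}$$
*For BIM we have $\tilde\sigma\le\mathrm{OPT}$, so this is $O((k+\ell)(n+m)\log n/\varepsilon^2)$.*

### 3.2 The IMM-Based Algorithms

The theorems of [11] are stated for three particular algorithms: IMM-BIM, IMM-BPIM and IMM-PIM. Appendix A restates them in a common form. They include a parameter $\gamma$, taken from [3], that pays for the union bound over sample sizes.

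IMM-PIM needs a correction. Its printed pseudocode does not update the sample count, and it omits the division by that count in its test. More importantly, it falls back on the lower bound $1$, although for PIM the optimum may be arbitrarily small.

To see that the fallback fails, take $k=1$, no edges, and a single node with $q>0$. The algorithm gives up after a number of empty samples that does not depend on $q$. As $q\to0$, it sees only empty samples with probability tending to $1$. For some choice of the special node, it then succeeds with probability at most $1/n+o(1)$. The remedy is to continue the search loop until its test is passed.

**Theorem 2.** *For every $\gamma\ge0$, the conclusions of Theorem 1 hold for IMM-BIM, IMM-BPIM and the corrected IMM-PIM, with $\ell+\gamma$ in place of $\ell$ in the running time.*

Taking $\gamma=0$ gives exactly (2) for every $\varepsilon$. The least $\gamma$ allowed in [11] also gives (2) when $1/\varepsilon\le n^{O(1)}$, which covers the range considered in [3], because then $\gamma=O(1+\ell)$.

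With $q\equiv0$ and $\gamma=0$, IMM-BIM is the original IMM for the independent cascade model. Theorem 2 thus shows that IMM needs neither of the workarounds in [3].

## 4 Conclusion and Future Work

All three guarantees follow from one bet per poor set and one waiting time. The argument uses only that the objective is the probability of covering a random set, so it applies to other objectives of that form. It would be interesting to know whether it can also shorten the budget-independent analyses of [10, 17].

## A Pseudocode for the IMM-Based Algorithms

This appendix is used only for Theorem 2. Put $N=\binom nk$, $\varepsilon'=\sqrt2\,\varepsilon$ and $\ell'=\ell+\gamma+\ln2/\ln n$, and define
$$a=\sqrt{\ell'\ln n+\ln2},\qquad b=\sqrt{\alpha(\ln N+a^2)},$$
$$\lambda'=\frac{n\,(2+\frac23\varepsilon')(\ln N+\ell'\ln n+\ln\log_2n)}{\varepsilon'^2},\qquad \lambda^*=\frac{2n(\alpha a+b)^2}{\varepsilon^2}.$$

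> **Algorithm 2** ([11, 13]).
>
> 1. For rounds $i=1,2,\dots$, put $x_i=n/2^i$. Extend the sample sequence to length $t_i$, where $\lambda'/x_i\le t_i\le\lambda'/x_i+1$, and compute the greedy set $S_i$. If $nC_{t_i}(S_i)/t_i\ge(1+\varepsilon')x_i$, set $LB=nC_{t_i}(S_i)/((1+\varepsilon')t_i)$ and leave the loop.
> 2. For BIM and BPIM only, the loop is abandoned, with $LB=1$, if a prescribed last round fails. That round has $x_i<4$.
> 3. Extend the sequence, if it is shorter, to length $\lfloor\lambda^*/LB\rfloor+1$. Return the greedy set for the whole sequence.

For BPIM and PIM, [11] generates samples with a procedure called P-RR. It runs Dijkstra's algorithm from the root $v$ in the reversed live graph, with a pendant copy of each node $u$ attached at distance $\delta(u)$. Random choices are revealed when first needed.

The copies leave the queue in increasing order of $T(u,v)$, and the search stops at the copy of $z$. So P-RR produces the samples of Section 2.3. It examines only edges entering $U$, and hence obeys the bound of Lemma 2.

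## B Proofs of Theorems and Lemmas

**Proof of Lemma 1.** Fix the world and the root $v$. We check that $v$ satisfies the condition of Definition 1 exactly when $S$ covers $R$.

- For BIM, the condition says that $z$ exists or $S$ meets $U$.
- For BPIM, it says that the first member of $S\cup A$ in $U$ exists and lies in $S$. Equivalently, $S$ has a member in $U$ that does not come after $z$.
- For PIM, it says that $z$ exists and lies in $S$.

Now average over the root and the world. ∎

**Proof of Lemma 2.** Find the nodes of $U$ by a backward search from the root, tossing the coin of each edge that enters a discovered node. Then toss the self-activation coins on $U$. If $\omega$ is the sum of the in-degrees in $U$, then $|U|\le1+\omega$, so this takes time $O(1+\omega)$. It suffices for BIM.

For the other two problems, draw the delays inside $U$, run Dijkstra's algorithm backward from the root, and sort. This takes time $O((1+\omega)\log n)$.

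Since $\Pr[u\in U]=\sigma(u)/n$,
$$\mathbb E[1+\omega]=1+\sum_u \mathrm{indeg}(u)\,\frac{\sigma(u)}n=1+\frac{m\tilde\sigma}n\le\frac{(n+m)\tilde\sigma}{n}.\qquad∎$$

**Proof of Lemma 3.** Let $S$ be the current set, and call $C_t(S^*)-C_t(S)$ the deficit. The $k$ nodes of $S^*$ together cover at least that many uncovered samples. So the next step gains at least $1/k$ of the deficit. The final deficit is therefore at most $(1-1/k)^kC_t(S^*)\le C_t(S^*)/e$. For PIM, each sample has at most one node. The algorithm then picks the $k$ most frequent nodes, which is optimal.

For the running time, flagged samples do not affect the choices and are simply counted. Each node occurring in another sample keeps a list of its samples. It also sits in a bucket indexed by how many of them are uncovered.

Each incidence between a node and a sample moves that node down one bucket at most once. The highest nonempty bucket only moves down. Once no node has positive gain, complete $S$ arbitrarily in time $O(k)$. ∎

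**Proof of Lemma 4.** For $c\ge0$, let $g_t(c)$ be the probability that $cZ_1\cdots Z_j\ge1$ for some $0\le j\le t$. We show $g_t(c)\le c$ by induction on $t$. This is trivial for $c\ge1$. For $c<1$, we have $g_0(c)=0$ and
$$g_t(c)=\mathbb E\,g_{t-1}(cZ_1)\le c\,\mathbb EZ_1\le c.$$
Take $c=1/K$ and let $t\to\infty$. ∎

**Proof of Lemma 5.** Fix a poor set $S$, and put $x=\varepsilon/2$ and $y=(\alpha-\varepsilon)x$. A gambler starts with wealth $1$. Each sample multiplies the wealth by $(1+xI)(1-yI^*)$, where $I$ and $I^*$ indicate whether $S$ and $S^*$ cover the sample. This factor is at most $1+xI-yI^*$. Since $S$ is poor, its mean is at most
$$1+x\mu(S)-y\mu^*\le1.$$
By Lemma 4, the wealth ever reaches $n^{k+\ell}$ with probability at most $n^{-k-\ell}$.

Now suppose that (1) holds at time $t$. Bernoulli's inequality and $\alpha\le1$ give $(1-y)^{1/\alpha}\ge1-y/\alpha\ge1-(1-\varepsilon)x$. Therefore
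$$(1+x)(1-y)^{1/\alpha}\ \ge\ 1+\varepsilon x-x^2\ =\ 1+\varepsilon^2/4\ \ge\ e^{\varepsilon^2/5}.$$
The wealth at time $t$ is then
$$(1+x)^{C_t(S)}(1-y)^{C_t(S^*)}\ \ge\ \big[(1+x)(1-y)^{1/\alpha}\big]^{C_t(S)}\ \ge\ e^{\Lambda\varepsilon^2/5}\ \ge\ n^{k+\ell}.$$
A union bound over the at most $n^k$ poor sets completes the proof. ∎

**Proof of Theorem 1.** The returned set satisfies (1), by Lemma 3 and the stopping test. By Lemma 5, it is poor with probability at most $n^{-\ell}$. Lemma 1 now gives the approximation guarantee.

For the running time, let $\tau$ be the index of the $2\Lambda$-th sample covered by $S^*$, so that $\mathbb E\tau=2\Lambda/\mu^*$. Let $Y\ge2\Lambda$ be the number of steps the sampler needs to finish $R_1,\dots,R_\tau$.

Once $B\ge Y$, the greedy set covers at least $2\alpha\Lambda\ge\Lambda$ samples, so the algorithm stops with $B<2Y$. An iteration costs $O(B)$ by Lemma 3, since $k\le\Lambda\le B$. The total time is thus $O(Y)$.

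The event $\tau\ge j$ depends only on the samples before $R_j$, so it is independent of the cost of $R_j$. Hence
$$\mathbb EY=\sum_{j\ge1}\Pr[\tau\ge j]\,w=\frac{2\Lambda w}{\mu^*}=\frac{2\Lambda\,nw}{\mathrm{OPT}},$$
and Lemma 2 gives (2). Finally, for BIM, $\sigma(u)\le\sigma^B(\{u\})\le\mathrm{OPT}$ for every $u$, so $\tilde\sigma\le\mathrm{OPT}$. ∎

This completes the simplified proof. What follows concerns only Algorithm 2.

**Proof of Theorem 2.** We keep the constants and the division of the error from [13], but make each bound hold at all times.

Fix a set $S$, a real $\eta$ and $h>0$. If $I$ indicates that $S$ covers a sample, then $\exp(\eta I-(e^\eta-1)\mu(S))$ has mean at most $1$. By Lemma 4, except with probability $e^{-h}$,
$$\eta\,C_t(S)<(e^\eta-1)\,t\,\mu(S)+h\qquad\text{for all }t. \tag{3}$$

*Step 1: $LB\le\mathrm{OPT}$, except with probability $n^{-\ell'}$.* For BIM and BPIM the samples are nonempty, so $\sum_u\mu(\{u\})\ge1$ and $\mathrm{OPT}\ge1$. This settles the case in which the loop is abandoned.

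Apply (3) to all $k$-sets, with $e^\eta=1+\varepsilon'$ and $h=\ln N+\ell'\ln n$. The total failure probability is at most $n^{-\ell'}$.

If round $i$ passes, then $C:=C_{t_i}(S_i)\ge(1+\varepsilon')\lambda'/n$. If also $LB>\mathrm{OPT}$, then $t_i\mu(S_i)<C/(1+\varepsilon')$, and so
$$\eta C-\varepsilon't_i\mu(S_i)>\frac{\lambda'}n\big((1+\varepsilon')\ln(1+\varepsilon')-\varepsilon'\big)\ge\frac{\lambda'}{n}\cdot\frac{\varepsilon'^2}{2+\frac23\varepsilon'}\ge h .$$
This contradicts (3). We used $(1+r)\ln(1+r)-r\ge r^2/(2+\frac23r)$ for $r\ge0$. Both sides vanish to first order at $0$, and their second derivatives satisfy $(1+r)^{-1}\ge(1+r/3)^{-3}$.

*Step 2: the output is not poor.* Put $s=\varepsilon/(\alpha a+b)$. If $LB\le\mathrm{OPT}$, the final length $t$ satisfies
$$M:=t\mu^*\ge\lambda^*/n=2/s^2.$$

Apply (3) to $S^*$ with $\eta=-as$ and $h=a^2$. Since $e^\eta-1\le\eta+\eta^2/2$ and $h\le\eta^2M/2$, we obtain
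$$C_t(S^*)>(1-as)M.$$

Apply (3) to each poor set $S$ with $\eta=bs/\alpha$ and $h=b^2/\alpha$, so that $h\le\alpha\eta^2M/2$. Since $\alpha\eta\le\varepsilon$, we have $\alpha-\varepsilon\le\alpha(1-\eta)\le\alpha e^{-\eta}$. Combined with $e^\eta-1\le\eta+\eta^2e^\eta/2$, this gives
$$(\alpha-\varepsilon)(e^\eta-1)\le(\alpha-\varepsilon)\eta+\alpha\eta^2/2.$$
Hence
$$C_t(S)<(\alpha-\varepsilon+\alpha\eta)M=\alpha(1-as)M<\alpha\,C_t(S^*).$$

By Lemma 3, the output is not poor. The bounds used in this step fail with probability at most $e^{-a^2}+Ne^{-b^2/\alpha}=n^{-\ell'}$. Together with Step 1, the failure probability is at most $2n^{-\ell'}\le n^{-\ell}$.

*Step 3: running time.* Define $\Lambda$ with $\ell+\gamma$ in place of $\ell$, and put $\Lambda'=\lambda'/n$. The definitions give
$$\tfrac12\le\Lambda'=O(\Lambda),\qquad \lambda^*=O(\lambda'),\qquad 2^i\Lambda'\le t_i\le2^{i+1}\Lambda'.$$

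If $i$ is the last round, then $LB\ge x_i/4$, so the final length is $O(2^i\Lambda')$. (For $n\le3$ the loop may be empty; then take $i=1$.) Up to a constant factor, the total time is therefore covered by the following charge. Each round $i$ that is reached pays $k$ plus the cost of generating the first $\lceil K2^i\Lambda'\rceil$ samples, where $K$ is an absolute constant.

Round $i$ passes if $C_{t_i}(S_i)\ge5\Lambda'$. By Lemma 3, it therefore passes if $C_{t_i}(S^*)\ge H:=\lceil8\Lambda'\rceil$. Let $\tau$ be the index of the $H$-th sample covered by $S^*$, so that $\mathbb E\tau=H/\mu^*$.

Fix any sample $R_j$. Round $i+1$ is reached only if $S^*$ covers fewer than $H$ of the first $t_i$ samples, not counting $R_j$. This event is independent of $R_j$ and its cost, and has probability at most $\Pr[\tau\ge t_i]$. The expected total charge is thus
$$O(\Lambda w)\Big(1+\sum_{i\ge1}2^i\Pr[\tau\ge2^i\Lambda']\Big)\le O(\Lambda w)\Big(1+\frac{2\,\mathbb E\tau}{\Lambda'}\Big)=O\!\left(\frac{\Lambda w}{\mu^*}\right).$$
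By Lemma 2, this is (2) with $\ell+\gamma$ in place of $\ell$. ∎
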